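# The Security Exponent of High-Fidelity Seed-Based Watermarking with Adaptive Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

How many images can one watermarking key protect? We study this question for all stateless seed-based systems under white Gaussian noise of variance $\sigma^2$, against computationally unbounded attackers. The key is an arbitrarily long string of random bits. The decoder reads $T$ of them, in any adaptive manner, with $T$ polynomial in the seed dimension $L$.

When the fidelity loss, a Kullback–Leibler divergence, is $L^{o(1)}$, the answer is $T^{1+1/\sigma^2+o(1)}$. Above this number of observations, one attack erases the watermark of every system at negligible distortion. Below it, an explicit system is statistically undetectable and resists all low-distortion attacks. For a fidelity loss $L^{\varphi}\le T$, we determine the exponent up to an additive $O(\varphi)$ and show that the leading gain is proportional to $\sqrt\varphi$. The main tool is a concentration inequality for averages of decision trees, which assumes only a moment bound on how often each bit is read.

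## 1 Introduction

Seed-based watermarking hides a message in the Gaussian seed of a diffusion model and recovers it by inverting the generation [2, 4]. Gesny and Giboulot [1] proposed to compare such systems independently of the generative model. They reduce inversion errors and image processing to Gaussian noise, measure fidelity by a divergence, and measure security by the number of watermarked seeds an attacker needs. They compute this trade-off for one lattice construction against one estimator, PCA. They also argue that changing keys is difficult, because the decoder cannot tell which key to use.

This leaves open what the best system achieves against the best attacker. Repeated use leaks the key [5], so a longer key should help. However, the decoder must then work out from a noisy seed which part of the key to read. The limiting resource is the number $T$ of key bits it reads.

The closest work concerns pseudorandom codes [3]. Ghentiyala and Guruswami [6] address a long pseudorandom key through short nonces that must survive the noise. Garg, Gunn and Wang [7] use hypercontractivity to show that a secret random oracle gives only polynomial security under constant noise (see also [8]). Their argument applies to undetectable binary codes and limits the queries of both encoder and decoder. At the same channel correlation, the exponent of $T$ in their compiler is $5+8/\sigma^2$.

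The main obstacle to an exact exponent is adaptivity. Key bits can act as pointers to other key bits, so decoder runs on different noisy copies of a seed may merge. Such effects do help in nearest-neighbor search, where function inversion improves on the best filtering trade-off [10, 12]. We show that they cannot improve the exponent of a high-fidelity watermark.

We make three contributions. First, we give an erasure attack on every stateless system, with no assumption of undetectability and no limit on the embedder's computation. Second, we prove the concentration inequality needed to analyze it against adaptive decoders. Third, we construct a system that matches the attack at high fidelity.

## 2 Measuring a key by what the decoder reads

**Attribution scenario.** As in [1], Alice generates images under one secret key and gives each user a fixed message. Bob holds the key and decodes. Eve knows the whole system except the key, and has collected seeds belonging to a user, Camille. Logarithms are natural, and $\gamma=\mathcal N(0,I_L)$.

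### 2.1 Watermarking systems

**Definition 1 (System).** The key $K$ is uniform on $\{\pm1\}^J$, where $J$ is a finite set of any size. Given $K$ and a message $\mathbf m$ of $M\ge1$ bits, seeds are drawn independently from a law $\mathcal Q_{K,\mathbf m}$ on $\mathbb R^L$. For a seed $Z$, Bob receives the normalized noisy seed
$$Y=\frac{Z+\sigma G}{\sqrt{1+\sigma^2}}=\rho Z+\sqrt{1-\rho^2}\,G,\qquad G\sim\gamma,\qquad \rho^2=\frac1{1+\sigma^2}.$$
His decoder $d(Y,K)$ returns a message or $\bot$ after reading at most $T\ge2$ bits of $K$. It may be randomized, and each position read may depend on $Y$ and on all earlier answers.

We write $p_0(\mathbf m)$ for the probability of decoding $\mathbf m$ when $Y\sim\gamma$ is independent of $K$. Some message always has $p_0(\mathbf m)\le2^{-M}$.

**Definition 2 (Fidelity).** The system has fidelity loss $\zeta$ if $\mathbb E_K\,\mathrm D_{\rm KL}(\mathcal Q_{K,\mathbf m}\|\gamma)\le\zeta$ for every $\mathbf m$.

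The arguments are in the opposite order in [1], where the divergence is infinite for sign and lattice embeddings and has to be approximated. In our order, fixing one sign costs $\log2$.

### 2.2 Security against every attacker

**Problem.** Security against one estimator says nothing about other estimators. Spoofing with a new seed is also hard to use as a criterion, since a robust decoder must accept a slightly noisy copy of a stolen seed. We therefore consider erasure and detection.

**Threat model: erasure attack.** Eve sees $N$ seeds $Z_1,\dots,Z_N$ and a target seed $Z$, all carrying $\mathbf m$. She replaces $Z$ by $Z'$, which then goes through the channel. Her computation is unlimited, and she cannot query Bob.

**Definition 3 (Security exponent).** Fix $\sigma>0$, $\tau>0$ and $0\le\varphi<1$, and let $L\to\infty$ through powers of two. A sequence of systems has *class* $(\tau,\varphi)$ if $T\le L^{\tau+o(1)}$ and $\zeta\le L^{\varphi+o(1)}$.

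It *withstands* $N$ observations if Bob decodes correctly with probability $1-o(1)$, uniformly over messages and over attacks with $\mathbb E\|Z'-Z\|^2\le L/\log^3L$. The security exponent $n^*(\tau,\varphi)$ is the supremum of the $n$ such that some sequence of this class withstands $L^n$ observations.

The analogue of the security ratio of [1] is $N/L=L^{n^*-1}$.

**Theorem 1.** *We have $n^-\le n^*(\tau,\varphi)\le n^+$, where*
$$n^-=\frac{\big(\sqrt{(1+\sigma^2)\tau}+\sqrt\varphi\big)^2}{\sigma^2},\qquad n^+=\inf_{k=2,3,\dots}\Big[\tau+\Big(1+\frac k{\sigma^2}\Big)\Big(\frac\tau{k-1}+\varphi\Big)\Big].$$
*In particular,*
$$n^*(\tau,0)=\Big(1+\frac1{\sigma^2}\Big)\tau,$$
*and $n^+-n^-\le\big(1+\frac1{4\sigma^2}\big)\varphi$ whenever $\varphi\le\tau$.*

*The same bounds hold if security instead means that decoding is reliable without attack and that $N$ seeds with a common message are within $o(1)$ of $\gamma^{\otimes N}$ in total variation.*

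The lower bound holds for every payload $M\le L^{\min(\tau,\varphi)+o(1)}$, while the upper bound holds even for one bit. All proofs are in Appendix B.

## 3 A universal attack

### 3.1 Making the seed Gaussian

Eve draws $I$ uniformly from $\{0,\dots,N-1\}$ and keeps $O=(I,Z_1,\dots,Z_I)$. She computes the conditional law $\nu_O$ of $Z$ given $O$. She then moves $Z$ to $Z'$ using a coupling of $\nu_O$ and $\gamma$ that minimizes the mean squared distance.

The result is Gaussian and nearly independent of any summary of the key with $o(N)$ bits. A key of total length $T$ therefore fails once $N\gg T$. For longer keys, we must show that the rarely read bits do not help Bob.

### 3.2 Theoretical analysis

**Adaptive decoders.** For fixed $Z'$, the channel noise selects a random decision tree on the key. Conditioning on $Z'$ biases the key by at most $\zeta$ nats on average. We need to bound the effect of this bias on the acceptance probability.

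For non-adaptive trees, this is the setting of read-$k$ Chernoff bounds [13]. The published bounds for adaptive trees that we know of [14, 15] lose polynomial factors in the depth or the input length, which would change the exponent.

**Proposition 1 (Concentration of decision forests).** *Let $\omega$ be a random decision tree of depth at most $T\ge2$ on $\{\pm1\}^J$. Let $F(K)$ be the probability that $\omega$ accepts $K$, and $\pi_j(K)$ the probability that it reads bit $j$ on input $K$. Let $\mathbb E_0$ denote expectation over a uniform $K$.*

*For every integer $k\ge2$, every $\lambda\in(0,\frac12]$, and every law $\mu$ with $\mathrm D_{\rm KL}(\mu\|\mathrm{uniform})=a$,*
$$\mathbb E_\mu F\le\mathbb E_0F+\lambda^{1-k}\,\mathbb E_0\sum_j\pi_j^k+\lambda+6\sqrt{k\lambda a}\,\log\frac T\lambda .$$

The loads $\pi_j$ enter only through a moment under the uniform law. This is necessary for our purpose, because $\mu$ may live on exponentially rare keys whose loads we cannot control.

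The proof reveals the key along a Brownian motion, in the spirit of [16, 17], and uses a level-one estimate related to [18]. At each instant it discards the runs that touch an optimally chosen set of bits. Optimality forces all remaining loads to be small.

**Erasure.** We combine Proposition 1 with the learning of frequent queries [7, 9] and with hypercontractivity.

**Proposition 2 (Attack).** *For every system and message, the attack has $\mathbb E\|Z'-Z\|^2\le2\zeta$. Let $k\ge2$ and $u\ge1$ be integers, let $\lambda\in(0,\frac12]$, and put $\kappa=\frac{(k-1)\sigma^2}{k+\sigma^2}$. After the attack, Bob decodes $\mathbf m$ with probability at most*
$$p_0(\mathbf m)+\sqrt{\frac{uT}N}+\frac{T(\kappa/u)^\kappa}{\lambda^{k-1}}+\lambda+6\sqrt{k\lambda\zeta}\,\log\frac T\lambda .\tag{1}$$
*Without any attack, the same bound holds after adding twice the total variation distance between $(Z_1,\dots,Z_N)$ and $\gamma^{\otimes N}$.*

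The attack need not be efficient, so it does not contradict the computational guarantees of [3, 4].

## 4 A matching construction

We use Gaussian-Shading [2] with a fresh pad for each image. The pad's index, or *nonce*, travels in *tags*, each protected by one cell of a large secret table. Unmodified seed coordinates select the cell, and Bob locates it with product filters from nearest-neighbor search [10, 11].

The tags use sparse parity checks, as in [3]. A secret rotation hides the decision boundaries, as in [1, 19].

### 4.1 Embedding and decoding

**Parameters.** Fix $0<n<n^-$. For $n'>0$, put $\beta^*=\rho+\sqrt{(1-\rho^2)\varphi/n'}$. Then
$$\varphi+n'(1-\beta^{*2})=\big(\sqrt{(1-\rho^2)n'}-\rho\sqrt\varphi\big)^2,$$
which equals $\tau$ at $n'=n^-$ and is increasing there. We can therefore choose $n'\in(n,n^-)$ and $\beta\in(0,\beta^*)$ with
$$\varphi+n'(1-\beta^2)<\tau.\tag{2}$$
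Fix integers $h$ and $w$ with $\varphi+n'/h<1$ and $w>3(n+2)$. Set
$$B=\lceil L^\varphi\rceil,\quad R=\lceil L^{n'/h}\rceil,\quad r=\lceil\log^2L\rceil,\quad \ell=\lceil(2n+1)\log_2L\rceil.$$
Finally, let $c=\frac2\pi\arcsin\rho$ and $\Delta=c^{w+1}$.

**Key.** The key has three independent parts.

1. The rotation $\mathbf U=DH/\sqrt L$, where $H$ is the Hadamard matrix and $D$ is a diagonal matrix of $2\lceil\log L\rceil$-wise independent uniform signs. This takes $O(\log^2L)$ bits.
2. For each of $B$ tags and each address in $[R]^h$, a *cell* of $\ell r$ independent entries. An entry is a uniform element $(\xi,j_1,\dots,j_w)$ of $\{\pm1\}\times[L/2]^w$.
3. For each nonce in $\{\pm1\}^\ell$, a pad of $Mr$ signs.

**Embedding.** Draw $v\sim\gamma$ and a uniform nonce. Use the following disjoint groups of coordinates, which fit for large $L$.

- The first $L/2$ coordinates are *references*. They are unchanged, and their signs are denoted $s_j$.
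- Each tag has $h$ unchanged blocks of $R$ coordinates. The positions of the $h$ block maxima form its address.
- Each tag has $\ell r$ *check* coordinates, $r$ per nonce bit, matched with the entries of the addressed cell. The sign of a check is reset to its nonce bit times $\xi s_{j_1}\cdots s_{j_w}$.
- There are $Mr$ *payload* coordinates. Their signs are reset to the $r$-fold repetition of $\mathbf m\in\{\pm1\}^M$, multiplied by the nonce's pad.

The seed is $Z=\mathbf Uv$.

**Decoding.** Compute $y=\mathbf U^\top Y$. For each tag, list the addresses whose $h$ coordinates in $y$ all exceed $b=\beta\sqrt{2\log R}$. Return $\bot$ if more than $L^\tau$ cells are listed in total.

Each entry of a listed cell casts the vote
$$\xi\,\operatorname{sign}(y_{\rm check})\prod_{i=1}^w\operatorname{sign}(y_{j_i}).$$
Average the $r$ votes for each nonce bit. The cell *passes* if all $\ell$ averages have absolute value at least $\Delta/2$. Return $\bot$ if no cell passes. Otherwise, take the signs of the averages in the first passing cell as the nonce, remove the pad, and decode the payload by majority.

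### 4.2 Theoretical analysis

**Proposition 3 (Construction).** *Let $0<n<n^-$ and $M\le L^{\min(\tau,\varphi)+o(1)}$. The system has class $(\tau,\varphi)$, and:*

1. *Any $\lceil L^n\rceil+1$ seeds, with any fixed messages, are jointly within $o(1)$ in total variation of independent Gaussian seeds that are also independent of $\mathbf U$.*
2. *It withstands $L^n$ observations.*
3. *On a non-watermarked seed it returns $\bot$ with probability $1-o(1)$.*

By the first property, every estimator of the secret carrier $\mathbf U$ has vanishing advantage over guessing. The decoder uses $(L+L^\tau)L^{o(1)}$ operations.

## 5 Numerical illustration

The table evaluates Theorem 1 at noise levels measured in [1, Table 1], for a decoder that reads about $L$ key bits.

| Model and transform | $\sigma^2$ | $n^*(1,0)$ | Bounds on $n^*(1,\frac12)$ |
|---|---|---|---|
| Sana, identity | 0.21 | 5.76 | 15.55 to 16.29 |
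| Sana, JPEG QF50 | 0.42 | 3.38 | 8.58 to 9.14 |
| Qwen, JPEG QF80 | 0.78 | 2.28 | 5.34 to 5.85 |
| Z-image, JPEG QF50 | 1.08 | 1.93 | 4.28 to 4.78 |

These are asymptotic exponents. The construction has large constants, and we make no claim about its performance at current latent sizes.

## 6 Conclusion

For high-fidelity stateless systems, an unlimited key multiplies the number of protected images by $T^{1/\sigma^2+o(1)}$ compared with the bound for a $T$-bit key, and no adaptive decoder does better. Giving up fidelity buys more security. For $\varphi\le\tau$,
$$n^*(\tau,\varphi)=\Big(1+\frac1{\sigma^2}\Big)\tau+\frac2{\sigma^2}\sqrt{(1+\sigma^2)\tau\varphi}+O_\sigma(\varphi).$$
We have not determined the $O(\varphi)$ term, and we conjecture that $n^*=n^-$. Attackers who can query the decoder also remain to be studied in this model.

## Appendix A. Standard tools

**Transport [20].** Every law $\nu$ on $\mathbb R^L$ has a coupling with $\gamma$ whose mean squared distance is at most $2\mathrm D_{\rm KL}(\nu\|\gamma)$.

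**Hypercontractivity [21].** Let $P_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,G)$. For $k>1$,
$$\|P_\rho f\|_{L^k(\gamma)}\le\|f\|_{L^q(\gamma)},\qquad q=1+(k-1)\rho^2.$$

**Föllmer drift [16].** Let $X$ be a standard Brownian motion under $\mathbb P_0$, and let $f\ge0$ be bounded with $\mathbb E_0f(X_1)=1$. Under the measure $f(X_1)\,d\mathbb P_0$, there is an adapted process $\theta$ such that $X_t-\int_0^t\theta_s\,ds$ is a Brownian motion and
$$\mathbb E\int_0^1\|\theta_t\|^2dt\le2\,\mathbb E_0\big[f(X_1)\log f(X_1)\big].$$

## Appendix B. Proofs

### B.1 Proposition 1: Concentration of decision forests

Put $\Lambda=\log(T/\lambda)>1$. Let $X$ be a Brownian motion in $\mathbb R^J$ under $\mathbb P_0$, and let $K=\operatorname{sign}(X_1)$. Define $\mathbb P_\mu$ by weighting $\mathbb P_0$ with the density of $\mu$ at $K$. Its Föllmer drift satisfies $\mathbb E_\mu\int_0^1\|\theta_t\|^2dt\le2a$.

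**Step 1: the potential.** Run $k$ independent trees $\omega_1,\dots,\omega_k$ on $K$, and let $R_i$ be the set of bits read by $\omega_i$. For $C\subseteq J$, call run $i$ *free* if $R_i\cap C=\emptyset$. Define
$$W_1=\mathbf 1\{\text{run 1 is free and rejects}\},\qquad W_2=\lambda^{1-k}\,|R_1\cap\dots\cap R_k|\,\mathbf 1\{\text{all runs are free}\},$$
$$V_C(t,x)=\mathbb E_0[1-W_1+W_2\mid X_t=x],\qquad \Psi(t,x)=\min_{C\subseteq J}V_C(t,x).$$
For every $C$, the indicator $1-W_1$ is at least the indicator that run 1 accepts. For $C=J$ we have $W_2=0$. These two facts and the choice $C=\emptyset$ give
$$\mathbb E_0[F\mid X_t=x]\le\Psi(t,x)\le1,\qquad \Psi(0,0)\le\mathbb E_0F+\lambda^{1-k}\,\mathbb E_0\sum_j\pi_j^k.\tag{3}$$

In Steps 2 and 3, fix $t<1$, $x$, and a minimizer $C$ at $(t,x)$. Expectations are under $\mathbb P_0$ given $X_t=x$.

**Step 2: optimality bounds the loads.** Put $S_1=R_1$ and $S_2=R_1\cup\dots\cup R_k$. Let $q_j$ be the probability that run 1 is free and reads $j$. By minimality,
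$$0\le V_{C\cup\{j\}}-V_C=\mathbb E[W_1\mathbf 1_{j\in S_1}]-\mathbb E[W_2\mathbf 1_{j\in S_2}].$$
The first expectation is at most $q_j$. The second is at least $\lambda^{1-k}$ times the probability that all $k$ runs are free and read $j$. The runs are independent given $K$, so Jensen's inequality bounds this probability below by $q_j^k$.

Thus $\lambda^{1-k}q_j^k\le q_j$, and so $q_j\le\lambda$. Since also $\mathbb EW_2\le\Psi\le1$, we obtain
$$\mathbb EW_i\le1,\qquad \mathbb E[W_i\mathbf 1_{j\in S_i}]\le\lambda\qquad(i=1,2,\ j\in J).\tag{4}$$

**Step 3: the gradient.** Write $X_1=x+\sqrt{1-t}\,g$ with $g$ standard Gaussian. For a unit vector $e$, differentiating the Gaussian density gives
$$\sqrt{1-t}\,\langle\nabla V_C,e\rangle=\mathbb E[(W_2-W_1)\langle e,g\rangle].$$

Let $(W,S)$ be either pair $(W_i,S_i)$. Execute the relevant trees one after another, revealing $g_j$ when bit $j$ is first read. This determines $W$ and $S$, and the unrevealed coordinates remain independent standard Gaussians. Put
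$$A=\sum_{j\in S}e_jg_j,\qquad Q=\sum_{j\in S}e_j^2.$$
Then $\mathbb E[W\langle e,g\rangle]=\mathbb E[WA]$. Each index is chosen before its Gaussian is revealed, so $\mathbb E\exp(\alpha A-\alpha^2Q/2)=1$ for every real $\alpha$.

Apply Young's inequality $Wy\le W\log W-W+e^y$ with $y=\alpha A-\alpha^2Q/2$. Using (4) and $W\le T\lambda^{1-k}$,
$$\alpha\,\mathbb E[WA]\le\frac{\alpha^2}2\mathbb E[WQ]+\log(T\lambda^{1-k})+1\le\frac{\alpha^2\lambda}2+k\Lambda.$$
Optimizing over $\alpha$ gives $|\mathbb E[WA]|\le\sqrt{2k\lambda\Lambda}$. Hence every minimizer satisfies
$$\|\nabla V_C(t,x)\|\le\Gamma(t):=\sqrt{\frac{8k\lambda\Lambda}{1-t}}.\tag{5}$$

**Step 4: integration.** Let $t_1=1-(\lambda/T)^2$. Each of the finitely many functions $V_C$ solves the backward heat equation, and has a bounded Lipschitz gradient on $[0,t_1]\times\mathbb R^J$.

For $s<s'\le t_1$, let $C_s$ be the first minimizer at $(s,X_s)$ in a fixed ordering. Since $\Psi\le V_{C_s}$, with equality at $(s,X_s)$, Itô's formula gives
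$$\mathbb E_\mu\Psi(s',X_{s'})-\mathbb E_\mu\Psi(s,X_s)\le\mathbb E_\mu\int_s^{s'}\langle\nabla V_{C_s}(t,X_t),\theta_t\rangle\,dt.$$
Sum over a partition of $[0,t_1]$ and let the mesh tend to zero. By dominated convergence, we may replace $\nabla V_{C_s}(t,X_t)$ with $\nabla V_{C_s}(s,X_s)$, to which (5) applies. Cauchy–Schwarz then yields
$$\mathbb E_\mu\Psi(t_1,X_{t_1})-\Psi(0,0)\le\Big(2a\int_0^{t_1}\Gamma(t)^2dt\Big)^{1/2}=\Lambda\sqrt{32k\lambda a}.\tag{6}$$

**Step 5: the remaining time.** Draw $K'$ from the $\mathbb P_0$-conditional law of $K$ given $X_{t_1}$. By (3), $\mathbb E_\mu F(K')\le\mathbb E_\mu\Psi(t_1,X_{t_1})$.

Given $K$, the pair $(X,K')$ has the same law under $\mathbb P_\mu$ as under $\mathbb P_0$. Therefore
$$\mathbb P_\mu(K'_j\ne K_j\mid K)=\frac{\arccos t_1}\pi\le\sqrt{1-t_1}=\frac\lambda T.$$
A tree reads at most $T$ bits of $K$, so its outputs on $K$ and $K'$ differ with probability at most $\lambda$. Thus $\mathbb E_\mu F(K)\le\mathbb E_\mu F(K')+\lambda$. Combining this with (3) and (6) proves the proposition. ∎

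### B.2 Proposition 2: Attack

**Distortion.** The transport inequality and convexity of the divergence give
$$\mathbb E\|Z'-Z\|^2\le2\,\mathbb E\,\mathrm D_{\rm KL}(\nu_O\|\gamma)\le2\zeta.$$
By construction, $Z'\sim\gamma$ is independent of $O$.

**Frequently read bits.** For the analysis only, let $\Xi$ consist of $u$ independent Gaussian inputs with decoder coins, independent of everything else. Run the decoder on them with the key $K$. Let $\mathcal H$ consist of $\Xi$ and the at most $uT$ answers, and let $J'$ be the set of positions not read. Given $\mathcal H$, the bits in $J'$ are uniform.

Independence of $Z'$ and $O$, data processing, and the chain rule give
$$I(Z';\mathcal H)\le I(Z';\mathcal H\mid O)\le I(Z;\mathcal H\mid O)=\frac{I(Z_1,\dots,Z_N;\mathcal H)}N\le\frac{uT\log2}N.\tag{7}$$
The equality holds because, given $I=i$, the target can be exchanged with $Z_{i+1}$. The last step holds because $\Xi$ is independent of the seeds. Similarly,
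$$I(Z';K\mid\mathcal H)\le I(Z';K,\Xi)=I(Z';K)\le I(Z;K\mid O)\le\zeta.\tag{8}$$

**The other bits.** Fix $(Z',\mathcal H)$. The channel noise and the decoder's coins select a decision tree on the bits in $J'$, which accepts when the output is $\mathbf m$. Apply Proposition 1 with $\mu$ the conditional law of those bits.

By (8), the divergence $a$ has mean at most $\zeta$. By Jensen's inequality, Bob's success probability is at most
$$\mathbb E\,\Phi(Z',\mathcal H)+\lambda+6\sqrt{k\lambda\zeta}\,\log\frac T\lambda,\qquad \Phi=\min\Big\{1,\ \mathbb E_0F+\lambda^{1-k}\,\mathbb E_0\sum_{j\in J'}\pi_j^k\Big\}.$$
Here $\mathbb E_0$ averages over uniform bits in $J'$.

Since $0\le\Phi\le1$, Pinsker's inequality and (7) let us make $Z'$ independent of $\mathcal H$ at a cost of at most $\sqrt{uT/N}$. After filling $J'$ with uniform bits, we are in the experiment where $Z'\sim\gamma$, $K$ and $\Xi$ are independent. There, $F$ has mean $p_0(\mathbf m)$.

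**The moment.** In this experiment, fix $K$. Let $f_j(y)\in[0,1]$ be the probability that the decoder reads $j$ on input $y$, and let $p_j=\int f_j\,d\gamma$. Then $\sum_jp_j\le T$ and $\pi_j=P_\rho f_j(Z')$.

For $q=1+(k-1)\rho^2$ we have $k/q=1+\kappa$, so hypercontractivity gives $\mathbb E\pi_j^k\le p_j^{1+\kappa}$. Independently of $Z'$, the event $j\in J'$ has probability $(1-p_j)^u$. Hence
$$\mathbb E\sum_{j\in J'}\pi_j^k\le\sum_jp_j\cdot p_j^\kappa e^{-up_j}\le T(\kappa/u)^\kappa.$$
This proves (1).

**Without the attack.** Let $\varepsilon$ be the total variation distance in the statement. By the bound on $I(Z;\mathcal H\mid O)$ in (7), the triple $(O,\mathcal H,Z)$ is within $\sqrt{uT/N}$ of the triple in which $Z$ is redrawn from $\nu_O$.

Comparing both the first $I$ and the first $I+1$ seeds with Gaussian seeds gives $\mathbb E\,\mathrm{TV}(\nu_O,\gamma)\le2\varepsilon$. So $(Z,\mathcal H)$ is within $\sqrt{uT/N}+2\varepsilon$ of an independent pair with $Z\sim\gamma$. Also $I(Z;K\mid\mathcal H)\le I(Z;K)\le\zeta$. The preceding argument now applies with $Z$ in place of $Z'$. ∎

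### B.3 Proposition 3: Construction

"With high probability" means with probability $1-o(1)$, uniformly over messages and attacks.

**Class.** Given the key and the nonce, $v$ is a Gaussian vector with $(B\ell+M)r$ signs prescribed as functions of the other coordinates. By convexity,
$$\zeta\le(B\ell+M)r\log2=L^{\varphi+o(1)}.$$
Bob reads the rotation, at most $L^\tau$ cells of polylogarithmic size, and one pad. Thus $T\le L^{\tau+o(1)}$.

**Undetectability.** Consider $N'=\lceil L^n\rceil+1$ seeds. Their addresses are independent and uniform. For a fixed integer $g$, the probability that some cell is used more than $g$ times is at most $BN'^{\,g+1}R^{-hg}$. Since $n'>n$, this is $o(1)$ for a large enough constant $g$.

For a nonempty set of at most $g$ seeds, take the coordinatewise product of their reference signs. By Hoeffding's inequality and a union bound over polynomially many sets, with high probability every such product has average at most $L^{-1/3}$ in absolute value. With high probability the nonces are also distinct.

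Condition on the initial Gaussian vectors and the nonces, and assume these three events. An entry determines at most $g$ check signs. Its $w$ indices are independent and uniform, so every nonempty product of these signs has expectation at most $L^{-w/3}$ in absolute value. By Fourier expansion, the signs are within $2^gL^{-w/3}$ of uniform.

Entries are independent, and at most $L^{n+2}$ are used. The total error is therefore $o(1)$. The payload signs are independent and exactly uniform, because their pads are distinct.

Hence the vectors $v$ are jointly within $o(1)$ of independent Gaussian vectors. They are independent of $\mathbf U$, so rotation invariance of $\gamma$ proves the first claim.

**Eve's perturbation is spread out.** Put $\delta=Z'-Z$ and $\delta_0=\Delta/(16(w+1))$. By Markov's inequality, $\|\delta\|^2\le L/\log^2L$ with high probability.

Let $q=2\lceil\log L\rceil$. For a fixed $\delta$ with this norm bound, Khintchine's inequality and $q$-wise independence give
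$$\mathbb P\big(\|\mathbf U^\top\delta\|_\infty>\delta_0\big)\le L\Big(\frac q{\delta_0^2\log^2L}\Big)^{q/2}=o(1).$$
By the first claim, Eve's view is within $o(1)$ of being independent of $\mathbf U$. So $\|\mathbf U^\top\delta\|_\infty\le\delta_0$ with high probability.

Let $y^\circ$ be the vector Bob would compute without the attack. It remains to show that, with high probability, he decodes *every* $y$ with $\|y-y^\circ\|_\infty\le\delta_0$ correctly.

**The list is short.** A listed address has all $h$ of its coordinates in $y^\circ$ above $b-1$. The address coordinates of $y^\circ$ are independent standard Gaussians. The expected number of such addresses is therefore $L^{\varphi+n'(1-\beta^2)+o(1)}$, which is $o(L^\tau)$ by (2). Markov's inequality shows that the list is short enough with high probability.

**The list contains a correct cell.** The maximum of a block is $(1+o(1))\sqrt{2\log R}$ with high probability. If $\beta<\rho$, its noisy value exceeds $b+1$ with high probability. This covers $\varphi=0$.

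Otherwise, the Gaussian tail estimate shows that the $h$ true coordinates of a given tag all exceed $b+1$ with probability at least
$$L^{-n'(\beta-\rho)^2/(1-\rho^2)-o(1)}.$$
Since $\beta<\beta^*$, this is at least $L^{-\varphi+\varepsilon}$ for some $\varepsilon>0$. These events are independent across the $B$ tags, so one of them occurs with high probability.

**The votes are correct.** Two standard Gaussians with correlation $\rho$ have sign correlation $c$. So with high probability the average of $s_j\operatorname{sign}(y_j^\circ)$ over the references is $c+o(1)$. With high probability, at most a fraction $\delta_0$ of the references have $|y_j^\circ|\le\delta_0$. Condition on the nonce and on the reference and address coordinates of $v$ and $y^\circ$, and assume both events.

Evaluate the votes at $y^\circ$. In a correct cell, the $r$ votes for a nonce bit are independent, with mean equal to that bit times $\Delta+o(1)$. In any other cell they are independent uniform signs, because its masks $\xi$ are independent of $y^\circ$.

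Call a vote *fragile* if it uses a coordinate with $|y_j^\circ|\le\delta_0$. Within a cell, votes are fragile independently, each with probability at most $(w+1)\delta_0=\Delta/16$.

There are polynomially many cells and $r\ge\log^2L$. By Hoeffding's inequality, with high probability the following hold for every cell and every nonce bit:

- the average vote is within $\Delta/8$ of its mean;
- at most a fraction $\Delta/8$ of the votes are fragile.

Passing from $y^\circ$ to $y$ changes only fragile votes, so it moves each average by at most $\Delta/4$. Every correct cell then passes with the correct nonce, and no other cell passes.

The same argument applies to the payload, whose unpadded votes have mean $c\ge\Delta$ times the message bit. This proves the second claim. For a non-watermarked seed, all masks are independent of $y$, so with high probability no cell passes. This proves the third. ∎

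### B.4 Theorem 1

Proposition 3 gives the lower bound for both notions of security.

For the upper bound, choose a message with $p_0(\mathbf m)\le\frac12$. Fix $k\ge2$ and $\varepsilon>0$. In Proposition 2, take
$$\lambda=L^{-\varphi-\varepsilon},\qquad u=\big\lceil L^{(\tau+(k-1)(\varphi+\varepsilon)+\varepsilon)/\kappa}\big\rceil.$$
The last three terms of (1) tend to zero. For $N=L^n$ and small enough $\varepsilon$, so does $\sqrt{uT/N}$, provided that
$$n>\tau+\frac{\tau+(k-1)\varphi}\kappa=\tau+\Big(1+\frac k{\sigma^2}\Big)\Big(\frac\tau{k-1}+\varphi\Big).$$
Bob then succeeds with probability at most $\frac12+o(1)$. The distortion $2\zeta$ is within Eve's budget because $\varphi<1$. The last sentence of Proposition 2 gives the same bound for undetectable systems.

At $\varphi=0$, letting $k\to\infty$ gives $n^+=(1+\sigma^{-2})\tau=n^-$. For $\varphi>0$, put $x=\sqrt{(1+\sigma^2)\tau/\varphi}$ and $i=k-1$. Expanding both expressions gives
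$$n^+-n^-=\varphi+\frac\varphi{\sigma^2}\min_{i=1,2,\dots}\frac{(x-i)^2}i.$$
If $\varphi\le\tau$, then $x\ge1$, and the integer nearest to $x$ makes the minimum at most $\frac14$. ∎
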